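# Tight Participation Bounds for the Distributed Experts Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning with $n$ experts over $T$ days, where the loss of an expert is the $\ell_p$ norm of its local losses on $s$ servers and $1<p<\infty$. The protocols of Woodruff and Zhou for this problem involve every server on each day that they communicate. We determine how far this requirement can be relaxed. For every cap $k<s$ on the number of servers that take part in a day, we find the minimax regret up to a factor $\operatorname{polylog}T$, and up to a constant factor when $k$ is below roughly $s/\log T$.

When the target regret is small, there is a sharp threshold at $k=s/2$. Half of the servers suffice to match the known regret and communication up to polylogarithmic factors, and no smaller constant fraction does. We also give nearly matching communication bounds for servers that do not store past losses. Below the threshold, the familiar dependence $R^{-2}$ on the regret becomes $R^{-2(s-k)/(k+1)}$.

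## 1 Introduction

A learner often has to choose among models whose quality is measured on data held by many different parties. In federated model selection, for instance, each server evaluates the candidate models on its own data, and a coordinator decides which one to deploy next. Aggregating the local losses by an $\ell_p$ norm with $p>1$ penalizes models that fail badly on a few servers. When this choice is repeated every day and compared with the best fixed model, we obtain the distributed experts problem [JPT+25, WZ26].

For local losses in $[0,1]$, Woodruff and Zhou [WZ26] obtain regret $O(Rs^{1/p}\sqrt{\log n})$ with $\frac{n+s}{R^2}\cdot\max(s^{1-2/p},1)\cdot\operatorname{polylog}(nsT)$ bits of communication. Their protocols may skip many days, but on each remaining day all $s$ servers evaluate the experts and synchronize with the coordinator. Federated systems typically involve only a sample of the servers at a time [MMR+17]. For $p=1$ this restriction is harmless, because a single random server gives an unbiased estimate of the sum. We ask how many servers must take part in the same day when $p>1$.

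### 1.1 Limited Participation in the Coordinator Model

**Online learning with experts.** There are $n\ge2$ experts, $s\ge2$ servers and $T$ days. The local losses $\ell_i(j,t)\in[0,1]$ are fixed in advance. For a fixed $p\in(1,\infty)$, expert $i$ has loss $L_i(t)=(\sum_{j\in[s]}\ell_i(j,t)^p)^{1/p}$ on day $t$. The coordinator picks an expert $i_t$ at the start of day $t$, and its regret is
$$\frac1T\Big(\sum_tL_{i_t}(t)-\min_i\sum_tL_i(t)\Big).$$
Since $L_i(t)\le s^{1/p}$, we write regret targets as $Rs^{1/p}$.

**Participation.** In a *$k$-protocol*, after picking $i_t$ the coordinator contacts at most $k$ servers, which it may choose adaptively. Only these servers observe their losses for day $t$, although $L_i(t)$ is still defined over all servers. We write $\mathrm{Reg}_k$ for the minimax expected regret of $k$-protocols, with no limit on communication, memory or computation.

**Communication complexity.** A server knows the day and the public randomness, and it sees only the messages on its own link. Each contact costs at least one bit. The communication of a protocol is its expected total number of bits on the worst input.

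A protocol is *stateless* if the replies of a server depend on earlier losses only through messages already exchanged. For such protocols, our restriction is simply a cap on the number of servers contacted per day. The protocols of [WZ26] are stateless $s$-protocols.

Throughout, $1\le k<s$, and we set
$$m=\frac{T}{\ln n},\qquad d=\min\{k,\ln m\}.$$
We assume $m\ge3$. Constants may depend on $p$ and on any other parameter declared to be fixed.

### 1.2 Our Contributions

We begin with losses bounded away from zero, which is the setting of Theorems 1.1 and 1.2 in [WZ26]. Here the right number of servers is logarithmic in $1/R$.

**Theorem 1.1.** *Fix $b>a>0$ and restrict all local losses to $[a,b]$. There are constants $c,C>0$ such that*
$$c\,\big(m^{-1/2}+e^{-Ck}\big)\ \le\ s^{-1/p}\,\mathrm{Reg}_k\ \le\ C\,\big(m^{-1/2}+e^{-ck}\big).$$
*For $Cm^{-1/2}\le R\le1/2$, regret $Rs^{1/p}$ is achievable with $O(\log\frac1R)$ servers per day and $O(\frac{n\log n}{R^2}\log\frac1R)$ bits.*

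General losses in $[0,1]$, the setting of Theorem 1.3 in [WZ26], behave very differently. For integers $q,r\ge0$, define
$$h_q(r)=\prod_{v=1}^q\frac{r+1-v}{r+1+v},\qquad \Psi^2=\max_{0\le q\le k+1}\ \min\Big\{h_q(s),\ \frac{h_q(s)^2}{m\,h_q(k)}\Big\}.$$
We have $h_q(r)=0$ for $q>r$, and we read division by zero as $+\infty$. Our next result covers all values of $n$, $s$, $k$ and $T$.

**Theorem 1.2.** *For local losses in $[0,1]$, the following hold.*

1. *If $kd\le s$, then $\mathrm{Reg}_k=\Theta\big(s^{1/p}\,(m^{-1/2}+(kd)^{-1/p})\big)$.*
2. *If $kd>s$, then $\Omega\big(s^{1/p}m^{-1/2}+d^{-3}\Psi\big)\le\mathrm{Reg}_k\le O\big(s^{1/p}m^{-1/2}+d^{2}\Psi\big)$.*

The term $s^{1/p}m^{-1/2}$ is the optimal regret under full participation. When $R$ exceeds $s^{-1/p}+m^{-1/2}$ by a large constant factor, the first part shows that $\Theta(R^{-p/2}+R^{-p}/\ln m)$ servers per day are necessary and sufficient. The second part locates the threshold for smaller $R$.

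**Corollary 1.3.** *Suppose $k/s\to\theta\in(0,1)$, $m\to\infty$ and $\ln m=o(s)$. Then*
$$\mathrm{Reg}_k=\Theta\big(s^{1/p}m^{-1/2}\big)+m^{-\frac12\min\{1,\frac{\theta}{1-\theta}\}+o(1)}.$$

Thus for every $\theta<1/2$, the regret of [WZ26] is unattainable when $m$ is a sufficiently large power of $s$, even with unlimited communication. Finally, we determine the communication on both sides of the threshold.

**Theorem 1.4.** *Fix $\theta_0>0$. There are constants $\varepsilon_0,C>0$ such that the following holds. Let $k\ge\theta_0s$, and put*
$$\varepsilon=Rs^{1/p},\qquad \sigma=\max\Big\{1,\frac{s-k}{k+1}\Big\}.$$
*Suppose $e^{-\sqrt s}\le\varepsilon\le\varepsilon_0$ and $m\ge C(R^{-2}+\varepsilon^{-2\sigma})\ln^3(s/\varepsilon)$. Then, up to a factor $\operatorname{polylog}(nsT)$, the least communication of a stateless $k$-protocol with expected regret at most $Rs^{1/p}$ is*
$$\frac{n}{R^2}+\frac{ns}{\varepsilon^{2\sigma}}.$$

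At $k=\lfloor s/2\rfloor$, this expression is $\frac n{R^2}(1+s^{1-2/p})$. Hence in this range the guarantee of [WZ26] survives the loss of half of the servers. With a third of the servers, the exponent of $1/R$ rises from $2$ to about $4$. Our protocols need only a uniformly random set of $k$ servers on each day, so they also apply when that set is supplied by the environment. Figure 1 compares the bounds.

| Reference | Local losses | Servers per day | Communication |
|---|---|---|---|
| [WZ26] | $[a,b]$ | $s$ | $(n+s)/R^2$ |
| Theorem 1.1 | $[a,b]$ | $\Theta(\min\{s,\log\frac1R\})$ | $n/R^2$ |
| [WZ26] | $[0,1]$ | $s$ | $(n+s)\max(s^{1-2/p},1)/R^2$ |
| Theorem 1.4 | $[0,1]$ | $\lfloor s/2\rfloor$ | $n\max(s^{1-2/p},1)/R^2$ |
| Theorem 1.4 | $[0,1]$ | $\theta_0s\le k<s/2$ | $n/R^2+ns\,(Rs^{1/p})^{-2(s-k)/(k+1)}$ |

*Figure 1: Bounds for regret $Rs^{1/p}$ in the ranges stated above, omitting polylogarithmic factors in the communication.*

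**Algorithmic and technical novelties.** Our starting point is the exponential embedding of [JPT+25, WZ26]. We rewrite it to express the normalized $\ell_p$ norm exactly as the expected OR of bits held by a random number $r$ of servers. The resulting estimator is bounded, so no geometric mean is needed. When $r>k$, we extrapolate the OR from $k$ bits using discrete Chebyshev polynomials.

The same representation drives the lower bound. It shows that all nonconstant coefficients of $w^{1/p}$ in this polynomial basis have the same sign. We can therefore add up a smooth window of high-degree basis elements without cancellation in the loss. The sum is nearly invisible to $k$ servers, and it is concentrated on sparse inputs. This concentration avoids a loss of $\operatorname{poly}(s)$ in the regret bound, and it also yields the factor $s$ in the communication bound.

### 1.3 Preliminaries

We write $\alpha=1/p$, $N=s+1$, $K=k+1$, $H_q=h_q(s)$ and $G_q=h_q(k)$. We first record a standard guarantee for multiplicative weights update (MWU), in a form that allows signed estimates.

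**Lemma 1.5.** *Suppose that on each day the coordinator obtains estimates $\widehat L_i(t)$, independent of the past, with bias at most $\delta$ and second moment at most $V$. Then it can achieve expected regret $2\delta+4\sqrt{V/m}$.*

*Proof.* Let $\eta=1/\sqrt{Vm}$ and clip the estimates to $[-1/\eta,1/\eta]$. This moves each mean by at most $\eta V$. Run MWU with rate $\eta$ on the clipped values $\widetilde L$, and let $w_t$ be its distribution on day $t$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, the usual potential argument gives, for each $i$,
$$\sum_t\langle w_t,\widetilde L(t)\rangle\le\sum_t\widetilde L_i(t)+\frac{\ln n}{\eta}+\eta\sum_t\langle w_t,\widetilde L(t)^2\rangle .$$
Taking expectations bounds the regret by $2\delta+3\eta V+1/(\eta m)$. ∎

Our lower bounds plant one good expert. A *pair with gap $\gamma>0$* consists of finitely supported, exchangeable distributions $\mu_0,\mu_1$ on $[0,1]^s$ with
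$$\mathbb E_{\mu_0}\|\ell\|_p-\mathbb E_{\mu_1}\|\ell\|_p=\gamma.$$
A prime denotes the marginal on the first $k$ coordinates. Under $\mathbb P_0$, all vectors $\ell_i(\cdot,t)$ are independent with law $\mu_0$. Under $\mathbb P_i$, expert $i$ uses $\mu_1$ instead. We will use two observations.

- **(P1)** By exchangeability, the servers contacted on a day, taken in order of first contact, hold data distributed as that of servers $1,\dots,k$.
- **(P2)** Under $\mathbb P_i$, the expected regret is at least $\gamma\,\mathbb P_i[i_\tau\ne i]$, where $\tau$ is a uniformly random day.

**Lemma 1.6.** *If a pair with gap $\gamma$ satisfies $\mathrm{KL}(\mu_1'\|\mu_0')\le\frac1{6m}$, then $\mathrm{Reg}_k\ge\gamma/4$. In particular, $\mathrm{Reg}_k=\Omega(s^\alpha m^{-1/2})$, even for losses in $[a,b]$.*

*Proof.* By (P1), the divergence between the coordinator's views under $\mathbb P_i$ and $\mathbb P_0$ is at most $T/(6m)=(\ln n)/6$. Let $x$ be the average over $i$ of $\mathbb P_i[i_\tau=i]$. The corresponding average under $\mathbb P_0$ is $1/n$. By data processing and convexity, the binary divergence satisfies $\mathrm{kl}(x,1/n)\le(\ln n)/6$. Since $\mathrm{kl}(3/4,1/n)\ge(\ln n)/6$ for all $n\ge2$, we get $x\le3/4$, and (P2) applies.

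For the last claim, give all servers the same loss, equal to one of two fixed values. Choose the value by a fair coin under $\mu_0$, and by a coin with bias $\Theta(m^{-1/2})$ under $\mu_1$. ∎

For functions on $\{0,\dots,r\}$, inner products and the norm $\|\cdot\|$ use counting measure. For $0\le q\le r$, the discrete Chebyshev polynomial of degree $q$ is
$$F_q(w;r)=\sum_{v=0}^q(-1)^v\binom qv\binom{q+v}{v}\frac{\binom wv}{\binom rv}.$$

**Fact 1.7** (Hahn polynomials with both parameters zero [KLS10, §9.5]). *The polynomials $F_q(\cdot;r)$ are orthogonal on $\{0,\dots,r\}$, with*
$$F_q(0;r)=1,\qquad\|F_q(\cdot;r)\|^2=\frac{r+1}{(2q+1)h_q(r)}.$$
*On $\{0,\dots,s\}$, the unit vectors $\phi_q=F_q(\cdot;s)/\|F_q(\cdot;s)\|$ satisfy*
$$w\,\phi_q=\tfrac s2\phi_q-a_{q+1}\phi_{q+1}-a_q\phi_{q-1},\qquad a_0=0,\quad a_q=\frac q2\sqrt{\frac{N^2-q^2}{4q^2-1}}\ \ (1\le q\le N).$$

Suppose $r$ bits contain $w$ ones, and let $y$ count the ones among $k\le r$ of them chosen uniformly without replacement. Since $\mathbb E\binom yv/\binom kv=\binom wv/\binom rv$, we have
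$$\mathbb E\,F_q(y;k)=F_q(w;r)\qquad(q\le k).\tag{1}$$

**Lemma 1.8.** *Let $1\le r\le s$ and $0\le q\le s$.*

- *(a) We have $h_q(r)\le e^{-q(q+1)/(r+1)}$. If $q\le\frac34(r+1)$, then $-\ln h_q(r)\le\frac{q(q+1)}{r+1}+O(q^4/r^3)$. Consequently, $h_q(r)=\Omega(1)$ whenever $q\le r$ and $q^2=O(r)$.*
- *(b) We have $h_q(r)\le H_q^{N/(r+1)}$.*
- *(c) We have $h_q(r)/H_q=\prod_{v=r+1}^s\big(1-\frac{q(q+1)}{v(v+1)}\big)_+$, which is nonincreasing in $q$.*

*Proof.* The case $q>r$ is immediate. Otherwise,
$$-\ln h_q(r)=\sum_{v\le q}2\operatorname{artanh}\frac v{r+1}.$$
Part (a) follows from $\operatorname{artanh}x\ge x$ and from $\operatorname{artanh}x=x+O(x^3)$ on $[0,3/4]$. In its last claim, $q>\frac34(r+1)$ occurs for only finitely many $r$, and then $h_q(r)>0$. Part (b) follows from the convexity of $\operatorname{artanh}$ on $[0,1)$. For (c), take ratios of consecutive values of $h_q(v)=\frac{v!\,(v+1)!}{(v-q)!\,(v+q+1)!}$. ∎

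## 2 Related Works

We first review work on distributed experts, and then the estimation problems closest to our analysis.

### 2.1 Learning with Experts in Distributed Settings

**Distributed experts.** Kanade, Liu and Radunović [KLR12] studied the case where the losses of each day arrive at a single site. Jia et al. [JPT+25] considered losses aggregated across servers, and proved an $\Omega(n/R^2)$ communication bound under a restriction on server memory. Woodruff and Zhou [WZ26] handled general $\ell_p$ losses in the coordinator model. We know of no earlier bounds for this problem under limited participation. The bias of mini-batches for nonlinear risk measures, and its removal by occasional large batches, has been studied in stochastic optimization [LCDS20].

**Information complexity.** Hiding one biased coordinate among many is the approach of Shamir [Sha14]. Section 5 combines it with the cut-and-paste method [BJKS04] and with Jayram's inequality [Jay09], as used in [BGM+16]. It also follows Braverman et al. [BEO+13] in charging each link for the information that flows in both directions.

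### 2.2 Estimation from Partial Observations

**Population recovery.** The closest precedent for our threshold is due to Polyanskiy, Suresh and Wu [PSW17]; see also [DOS20]. They estimate the probability of a given Boolean string when each coordinate survives independently with probability $\theta$. In high dimension, error $\varepsilon$ takes about $\varepsilon^{-2\max\{1,(1-\theta)/\theta\}}$ samples. The threshold $1/2$ and this exponent therefore come from their work. We show that they govern the regret and the communication for real-valued $\ell_p$ losses, as one regime of a trade-off that holds for all $s$, $k$ and $T$.

**Polynomial approximation.** Approximating an OR from its $k$-wise marginals is the problem of approximate inclusion–exclusion [LN90, KLS96]. Its dual is bounded indistinguishability [BIVW16], and the version with inexact marginals is understood up to constants in the exponent [HV22]. Those constants are what determine our threshold.

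The logarithmic gain in the first part of Theorem 1.2 has analogues in functional estimation [JVHW15, WY16] and in learning binomial mixtures [VKVK19]. Wu and Yang [WY18] used least-squares approximation by discrete Chebyshev polynomials to count distinct elements, and we use the same relaxation. Lemma 3.1 is a finite-population relative of the Bernoulli factory for $x^\alpha$ [Men19].

## 3 Warm-Up: Bounded Losses

The embedding of [WZ26] scales the loss $\ell_j$ by $e_j^{-1/p}$, where $e_j$ is an exponential random variable. Since $\ell_j\le1$, the scaled loss can exceed $\lambda^{-1/p}$ only if $e_j<\lambda$. We separate two sources of randomness: the number $r$ of servers that are eligible in this sense, and a bit recording whether an eligible server does exceed the threshold.

**Lemma 3.1.** *There is a random pair $(\lambda,r)\in(0,\infty)\times[s]$, whose law depends only on $s$ and $p$, with the following property. Given $\ell\in[0,1]^s$, list the servers in uniformly random order. Let each server $j$ independently draw a bit that equals one with probability*
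$$\frac{1-e^{-\lambda\ell_j^p}}{1-e^{-\lambda}}.\tag{2}$$
*Then*
$$\|\ell\|_p=s^\alpha\Pr[\text{at least one of the first }r\text{ bits is one}].$$
*Moreover, $\Pr[r\ge x]\le2x^{-\alpha}$ for all real $x>0$, and $s^\alpha\Pr[r\ge x]=\Omega\big((\frac{N-x}{x})^\alpha\big)$ for $x\in[s]$.*

*Proof.* Give $(\lambda,r)$ the density
$$\frac{\alpha\,s^{-\alpha}}{\Gamma(1-\alpha)}\,\lambda^{-1-\alpha}\,\Pr[\mathrm{Bin}(s,1-e^{-\lambda})=r].$$
A uniformly random subset of this binomial size contains each server independently with probability $1-e^{-\lambda}$. It therefore contains a one with probability $1-e^{-\lambda\|\ell\|_p^p}$. The identity follows from
$$x^\alpha=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-\lambda x})\lambda^{-1-\alpha}\,d\lambda .$$
Taking $\ell=(1,\dots,1)$ shows that the density has total mass one.

Markov's inequality gives $\Pr[\mathrm{Bin}(s,1-e^{-\lambda})\ge x]\le\min\{1,s\lambda/x\}$. Integrating yields $\Pr[r\ge x]\le x^{-\alpha}/\Gamma(2-\alpha)\le2x^{-\alpha}$.

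For the lower bound, let $E_x$ be the $x$-th smallest of $s$ independent standard exponentials. The binomial tail equals $\Pr[E_x\le\lambda]$, so $s^\alpha\Pr[r\ge x]=\mathbb E[E_x^{-\alpha}]/\Gamma(1-\alpha)$. Now apply Jensen's inequality, using $\mathbb EE_x=\sum_{v=0}^{x-1}\frac1{s-v}\le\frac x{N-x}$. ∎

For the rest of this section, we rescale so that $b=1$. Every bit then equals one with constant probability, so a few bits almost always determine the OR.

**Lemma 3.2.** *The upper bounds in Theorem 1.1 hold.*

*Proof.* On each day, with probability $\varrho$, draw $(\lambda,r)$ and ask $\min\{r,k\}$ random servers for their bits, one per expert. Estimate $L_i(t)$ by $s^\alpha/\varrho$ times the OR of the bits for expert $i$. On the other days, use the estimate zero.

By concavity, (2) is at least $\ell_j^p\ge a^p$. The bias is thus at most $s^\alpha(1-a^p)^k$, and the second moment is at most $s^{2\alpha}/\varrho$. Lemma 1.5 with $\varrho=1$ gives the regret bound.

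For the communication bound, take $\varrho=64/(R^2m)$ and $k=O(\log\frac1R)$. If this value of $k$ reaches $s$, no truncation occurs and the bias is zero. The expected number of bits is $O(\varrho Tnk)$. ∎

For the lower bound, we hide a parity across $k+1$ groups of servers.

**Lemma 3.3.** *For losses in $[a,1]$, we have $\mathrm{Reg}_k\ge s^\alpha e^{-O(k)}$.*

*Proof.* Form $k+1$ random disjoint groups of $\lfloor s/(k+1)\rfloor$ servers. Draw $z\in\{0,1\}^{k+1}$ uniformly among the strings of a prescribed parity. Servers in group $v$ receive loss $1$ if $z_v=1$, and all other servers receive loss $a$. Any $k$ servers meet at most $k$ groups, so both parities have the same $k$-marginals.

The norm equals $s^\alpha(a^p+u|z|)^\alpha$, where
$$u=\frac{1-a^p}s\Big\lfloor\frac s{k+1}\Big\rfloor\ge\frac{1-a^p}{2(k+1)}.$$
The gap between the two parities is $s^\alpha2^{-k}$ times the absolute value of a $(k+1)$-st finite difference of $x^\alpha$ with step $u$. On $(0,1]$, the $(k+1)$-st derivative of $x^\alpha$ has absolute value at least $\alpha(1-\alpha)(k-1)!$. By the mean value theorem for finite differences, the gap is at least
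$$s^\alpha2^{-k}u^{k+1}\alpha(1-\alpha)(k-1)!\ \ge\ s^\alpha e^{-O(k)}.$$
Lemma 1.6 completes the proof. ∎

Lemmas 1.6, 3.2 and 3.3 together prove Theorem 1.1.

## 4 Participation-Regret Trade-Off

Once losses may vanish, a sample of $k$ zeros no longer occurs with negligible probability, and truncating the OR is too crude. We replace truncation by extrapolation, and then show that the resulting regret is nearly optimal.

### 4.1 The Protocol

Fix a cutoff $1\le J\le k+1$. For $r>k$, define
$$g_r(y)=\sum_{q<J}\frac{2q+1}{r+1}\,h_q(r)\,F_q(y;k).$$
This is our estimate for the event that $r$ bits are all zero, given that $k$ of them contain $y$ ones.

We partition $[s]$ into *classes*: the nonempty sets $\{2^v,\dots,2^{v+1}-1\}\cap[k]$, and the set $A_*=\{k+1,\dots,s\}$. For a class $A$, let $\pi_A=\Pr[r\in A]$.

> **Algorithm 1: Stateless $k$-protocol with cutoff $J$ and sampling rates $\varrho_A$**
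>
> On each day $t$:
>
> 1. Play MWU on the earlier estimates, as in Lemma 1.5. Set $\widehat L_i(t)=0$ for all $i$.
> 2. Publicly draw a uniformly random ordered list of $k$ distinct servers.
> 3. For each class $A$, with probability $\varrho_A$:
>    - Publicly draw $(\lambda,r)$ conditioned on $r\in A$.
>    - The first $\min\{r,k\}$ listed servers each send one bit per expert, drawn according to (2). Let $y_i$ count the ones for expert $i$.
>    - Set $Y_i=\mathbf 1[y_i>0]$ if $r\le k$, and $Y_i=1-g_r(y_i)$ otherwise.
>    - Add $s^\alpha\pi_AY_i/\varrho_A$ to $\widehat L_i(t)$.

We first bound the bias and the second moment of these estimates.

**Lemma 4.1.** *Let $B^2=\frac{J^2}K\max_{q<J}H_q^2/G_q$. Put $B_A=1+B$ for $A=A_*$, and $B_A=1$ otherwise. The estimates of Algorithm 1 satisfy*
$$\delta\le s^\alpha\,\mathbb E\Big[\mathbf 1_{r>k}\sqrt{2h_J(r)}\Big]\le3\Big(\frac sk\Big)^\alpha\sqrt{H_J},\qquad \sqrt V\le s^\alpha\sum_A\frac{\pi_AB_A}{\sqrt{\varrho_A}}.$$

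*Proof.* By Lemma 3.1, bias arises only when $r>k$. In that case, imagine extending the random list to $r$ servers, and let $w$ count the ones among their bits. By Fact 1.7,
$$\mathbf 1[w=0]=\sum_{q=0}^r\frac{2q+1}{r+1}\,h_q(r)\,F_q(w;r).\tag{3}$$
By (1), $\mathbb E[g_r(y_i)\mid w]$ is the part of (3) with $q<J$. The remainder has squared norm
$$\sum_{q=J}^r\frac{2q+1}{r+1}h_q(r)=\frac{r+1+J}{r+1}h_J(r)\le2h_J(r).$$
Here the sum telescopes because $(2q+1)h_q(r)=(r+1+q)h_q(r)-(r+2+q)h_{q+1}(r)$. The norm bounds every entry of the remainder, which gives the first bound on $\delta$. The second uses $h_J(r)\le H_J$ and $\Pr[r>k]\le2k^{-\alpha}$.

Similarly, every value of $g_r$ is bounded by its norm, and
$$\|g_r\|^2=\frac K{(r+1)^2}\sum_{q<J}(2q+1)\frac{h_q(r)^2}{G_q}\le B^2 .$$
Thus $|Y_i|\le B_A$, and Minkowski's inequality gives the bound on $V$. ∎

**Lemma 4.2.** *The upper bounds in Theorem 1.2 hold.*

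*Proof.* Set every $\varrho_A=1$. By Lemmas 1.5 and 4.1, the regret is
$$O\big(\delta+s^\alpha m^{-1/2}+(s/k)^\alpha Bm^{-1/2}\big).$$

Suppose first that $kd\le s$. Take $J=\lceil c\sqrt{kd}\rceil$ for a small constant $c$. Lemma 1.8(a) gives $G_q\ge e^{-d/2}\ge m^{-1/2}$ for $q<J$. Hence $Bm^{-1/2}=O(\sqrt d\,m^{-1/4})=O(d^{-\alpha})$. To bound the bias, let $E$ be an independent standard exponential. Lemmas 1.8(a) and 3.1 give
$$\mathbb E\sqrt{h_J(r)}\le\mathbb E\,e^{-J^2/(4r)}=\Pr\Big[r\ge\frac{J^2}{4E}\Big]\le2\,\mathbb E\Big[\Big(\frac{4E}{J^2}\Big)^\alpha\Big]=O\big((kd)^{-\alpha}\big).$$
This proves the first part.

Now suppose that $kd>s$. Let $J$ be the least integer with $H_J\le\Psi^2$. Since $H_{k+1}\le\Psi^2<1$, we have $1\le J\le k+1$. For $q<J$ we have $H_q>\Psi^2$, so the definition of $\Psi$ forces $H_q^2/G_q\le m\Psi^2$.

Also $H_{J-1}>\Psi^2\ge1/m$, which gives $J(J-1)\le N\ln m$. Together with $J\le K$, this yields $J^2=O(sd)$. Using $s/k<d$, we conclude that $\delta=O(d\Psi)$ and $B=O(d\sqrt m\,\Psi)$. This proves the second part. ∎

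### 4.2 The Lower Bound

We now use Boolean losses, so that a vector with $w$ ones has norm $w^\alpha$. We identify a signed measure on $\{0,\dots,s\}$ with the measure on $\{0,1\}^s$ that spreads the mass at $w$ evenly over the strings of weight $w$. The main step is to construct a perturbation that has only high-degree components, is concentrated on small weights, and changes the expected loss.

**Lemma 4.3.** *Let $J$ be an integer with $\sqrt N\le J\le s$, and let $\beta=J^2/N$. There is a function $\Delta$ on $\{0,\dots,s\}$, orthogonal to all polynomials of degree less than $J$, such that*
$$\|(1+w)\Delta\|\le1\qquad\text{and}\qquad-\langle w^\alpha,\Delta\rangle=\Omega\big(\sqrt{H_J}/\beta^2\big).$$

*Proof.* Let $W=\lfloor N/J\rfloor$. Then $N/(2J)\le W\le J$ and $J+W\le N$. Define
$$c_q=\sin^2\frac{\pi(q-J+1)}{W+1}\qquad(J\le q<J+W),$$
with $c_q=0$ outside this window. Put $\Delta_0=\sum_qc_q\phi_q$.

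*Concentration.* For $J\le q\le J+W$, Fact 1.7 gives
$$a_q=N/4+O(q^2/N+N/q^2)=N/4+O(\beta).$$
The function $\sin^2(\pi x)$, extended by zero outside $[0,1]$, has a Lipschitz derivative. Hence the second differences of $(c_q)$ are $O(W^{-2})$. The coefficient of $\phi_q$ in $w\Delta_0$ is therefore
$$\tfrac s2c_q-a_qc_{q-1}-a_{q+1}c_{q+1}=\tfrac N4(2c_q-c_{q-1}-c_{q+1})+O(\beta)=O(\beta).$$
At most $W+2$ of these coefficients are nonzero, so $\|(1+w)\Delta_0\|=O(\beta\sqrt W)$.

*Change in the loss.* Let $Z_r(w)$ be the probability that $r$ random servers miss all $w$ ones. Lemma 3.1 gives $w^\alpha=s^\alpha\,\mathbb E[1-Z_r(w)]$. By (1) and (3),
$$Z_r=\sum_{q\le r}\frac{2q+1}{r+1}h_q(r)F_q(\cdot;s).$$
Hence for $q\ge1$,
$$-\langle w^\alpha,\phi_q\rangle=s^\alpha\,\mathbb E\Big[\frac{\sqrt{(2q+1)N}}{r+1}\cdot\frac{h_q(r)}{\sqrt{H_q}}\Big]\ \ge\ \sqrt{\frac{qH_q}N}\cdot s^\alpha\,\mathbb E\Big[\frac{h_q(r)}{H_q}\Big].\tag{4}$$

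Fix $q$ in the window, so that $q<2J$, and let $v=\lfloor N/(32\beta)\rfloor$. For $r\ge s-v$, Lemma 1.8(c) gives
$$\frac{h_q(r)}{H_q}\ge1-q(q+1)\Big(\frac1{N-v}-\frac1N\Big)\ge1-\frac{8J^2v}{N^2}\ge\frac34 .$$
Lemma 3.1 gives $s^\alpha\Pr[r\ge s-v]=\Omega(((v+1)/s)^\alpha)=\Omega(1/\beta)$.

We also have $H_q=\Omega(H_J)$. This is trivial if $W=1$. Otherwise $2\le J\le N/2$, so $q\le J+N/J-1\le3N/4$, and
$$\ln\frac{H_J}{H_q}\le2W\operatorname{artanh}\frac qN=O(1).$$

Thus the right side of (4) is $\Omega(\sqrt{JH_J/N}/\beta)$ throughout the window. Since $\sum_qc_q=(W+1)/2$, we obtain $-\langle w^\alpha,\Delta_0\rangle=\Omega(\sqrt{WH_J}/\beta)$. Dividing $\Delta_0$ by a suitable constant multiple of $\beta\sqrt W$ proves the lemma. ∎

We next turn $\Delta$ into a pair of distributions. The third property and the second sum below are needed only in Section 5.

**Lemma 4.4.** *Let $J$ and $\beta$ be as in Lemma 4.3. Let $0<\zeta\le1$, and put $\kappa=\zeta^2\frac NK\frac{G_J}{H_J}$. There is a pair $\mu_0,\mu_1$ on $\{0,1\}^s$ with the following properties, where $D=\mu_1'-\mu_0'$.*

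1. *The gap is $\Omega(\zeta\sqrt{H_J}/\beta^2)$.*
2. *We have $\sum_x\frac{D(x)^2}{\mu_0'(x)}=O(\kappa)$ and $\sum_x|x|\frac{D(x)^2}{\mu_0'(x)}=O(\kappa\ln K)$, where $x$ ranges over $\{0,1\}^k$.*
3. *We have $\mu_1\ge\mu_0/2$. Moreover, $\mu_0$ is a mixture in which the all-zero string and the uniform distribution each have weight $1/5$.*

*Proof.* We first bound the image $\Delta'$ of $\Delta$ on the sample counts $y\in\{0,\dots,k\}$. By (1), $\langle\Delta',F_q(\cdot;k)\rangle=\langle\Delta,F_q(\cdot;s)\rangle$ for $q\le k$. Parseval's identity and Lemma 1.8(c) then give
$$\|\Delta'\|^2\le\frac NK\cdot\frac{G_J}{H_J}\,\|\Delta\|^2.\tag{5}$$
This argument uses only orthogonality to polynomials of degree less than $J$. If $J>k$, it shows that $\Delta'=0$.

Suppose $J\le k$. The hypergeometric probabilities satisfy
$$y\,\Pr\nolimits_{s,k}[y\mid w]=\frac{kw}s\,\Pr\nolimits_{s-1,k-1}[y-1\mid w-1].$$
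As a function of $w-1$, the product $w\Delta(w)$ is orthogonal to polynomials of degree less than $J-1$. We may therefore apply (5) with parameters $(s-1,k-1,J-1)$. For $r\ge J$,
$$\frac{h_{J-1}(r-1)}{h_J(r)}=\frac{(r+J)(r+J+1)}{r(r+1)}\in[1,4].$$
It follows that $\|y\Delta'\|^2\le4\frac ks\frac{G_J}{H_J}\|w\Delta\|^2$. In both cases we have shown
$$\|(1+y)\Delta'\|^2=O\Big(\frac NK\cdot\frac{G_J}{H_J}\Big).\tag{6}$$

Next, let $\nu_1$ and $\nu_2$ be mixtures of i.i.d. Bernoulli$(u)$ strings, where $u\in[0,1]$ has density $\frac k{(1+ku)\ln K}$ and $\frac K{(1+ku)^2}$, respectively. The probability of count $y$ is $1/K$ times the expectation of this density under $\mathrm{Beta}(y+1,k-y+1)$, whose mean is $\frac{y+1}{k+2}$. Both densities are convex and decreasing, so Jensen's inequality gives
$$\nu_1'(y)\ge\frac1{2(y+2)\ln K},\qquad\nu_2'(y)\ge\frac1{(y+2)^2}.\tag{7}$$

Let $\mu_0$ be the equal mixture of the all-zero string, the uniform distribution on $\{0,1\}^s$, $\nu_1$, $\nu_2$ and $|\Delta|/\|\Delta\|_1$. Let $\mu_1=\mu_0+\zeta\Delta/20$. By Cauchy–Schwarz, $\|\Delta\|_1\le2$, so $|\mu_1-\mu_0|\le\mu_0/2$. Since $\Delta$ sums to zero, $\mu_1$ is a distribution, and the third property holds. The first property follows from Lemma 4.3, and the second from (6) and (7). ∎

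**Lemma 4.5.** *The lower bounds in Theorem 1.2 hold.*

*Proof.* The term $s^\alpha m^{-1/2}$ comes from Lemma 1.6. For the other term, apply Lemma 4.4 with $\zeta^2=\min\{1,\frac{cKH_J}{NmG_J}\}$ for a small constant $c$. Since $\mathrm{KL}\le\chi^2$, Lemma 1.6 gives, for every integer $J\in[\sqrt N,s]$,
$$\mathrm{Reg}_k=\Omega\Bigg(\frac1{\beta^2}\sqrt{\min\Big\{H_J,\ \frac KN\cdot\frac{H_J^2}{mG_J}\Big\}}\Bigg).\tag{8}$$

Suppose that $kd>s$, so that $N/K<d$. Let $q$ attain the maximum defining $\Psi$.

- If $q\ge\sqrt N$, take $J=q$. The bounds $H_q\ge1/m$ and $q\le K$ give $\beta\le2d$.
- Otherwise, take $J=\lceil\sqrt N\rceil\le s$. Then $\beta=O(1)$, $H_J=\Omega(1)$ and $H_J/G_J\ge H_q/G_q$.

In either case, (8) is $\Omega(d^{-5/2}\Psi)$.

Now suppose that $kd\le s$. We first treat a system with only $s'=\max\{k+1,\lceil kd\rceil\}\le s$ servers. Until the last paragraph of the proof, $N$ and $H_J$ refer to $s'$. Take $J=\min\{k+1,\lceil2\sqrt N\rceil\}$. Since $N\le(k+1)^2$, we have $\sqrt N\le J\le s'$, and also $\beta=O(1)$ and $H_J=\Omega(1)$.

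If $J=k+1$, then $G_J=0$. Otherwise $4kd\le k^2$, so $d=\ln m$. Lemma 1.8(a,b) and $N/K\ge d/2$ then give
$$\frac NK\cdot\frac{G_J}{H_J}\le\frac NK\,e^{-4(N/K-1)}\le\frac{e^4}m .$$
In both cases, (8) shows that the regret with $s'$ servers is $\Omega(1)$.

Finally, replace each of the $s'$ servers by $\lfloor s/s'\rfloor$ identical copies, and give zero loss to any remaining servers. Contacting $k$ copies reveals at most $k$ original servers, while every loss is multiplied by $\lfloor s/s'\rfloor^\alpha=\Omega((s/(kd))^\alpha)$. ∎

Lemmas 4.2 and 4.5 prove Theorem 1.2. It remains to evaluate $\Psi$ when a constant fraction of the servers participates.

*Proof of Corollary 1.3.* Eventually $kd>s$, and $d=m^{o(1)}$. Put $u=q(q+1)/N$. Indices with $u>\ln m$ contribute less to $\Psi$ than $q=0$ does. For the other indices we have $q=o(s)$, and Lemma 1.8(a) gives
$$-\ln H_q=u+o(\ln m),\qquad-\ln G_q=u/\theta+o(\ln m).$$
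Consecutive values of $u$ in this range differ by $o(1)$. Therefore
$$\ln\Psi^{-2}=\min_{0\le u\le\ln m}\max\big\{u,\ \ln m+(2-1/\theta)u\big\}+o(\ln m).$$
The minimum equals $\ln m$ if $\theta\ge1/2$, and $\frac\theta{1-\theta}\ln m$ otherwise. ∎

## 5 Full Communication Bound

In this section we prove Theorem 1.4, and we assume its hypotheses throughout. Choosing $\varepsilon_0$ small forces $s$ to be large, and we have $N/K=O(1)$. For the upper bound, we run each class of Algorithm 1 only as often as its variance requires.

**Lemma 5.1.** *With suitable parameters, Algorithm 1 has expected regret at most $\varepsilon$ and communication $(nR^{-2}+ns\,\varepsilon^{-2\sigma})\cdot\operatorname{polylog}(nsT)$.*

*Proof.* Let $J$ be the least integer with $H_J\le c\varepsilon^2$, where $c$ is small enough that Lemma 4.1 gives $\delta\le\varepsilon/4$. Then $J^2=O(s\ln\frac1\varepsilon)=O(s^{3/2})$, and in particular $J\le k/2$. For $q<J$, Lemma 1.8(a) gives $G_q=\Omega(H_q^{N/K})$. Hence
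$$B^2=O\big(\varepsilon^{2-2\sigma}\ln\tfrac1\varepsilon\big).$$

Let $S=O(\log s)$ be the number of classes, and set
$$\varrho_A=\frac{64\,S^2\pi_A^2B_A^2}{R^2m}.$$
Since $\pi_{A_*}=O(s^{-\alpha})$, the assumption on $m$ ensures that $\varrho_A\le1$. Lemma 4.1 gives $\sqrt{V/m}\le\varepsilon/8$, so the regret is at most $\varepsilon$ by Lemma 1.5.

Class $A$ is used on $\varrho_AT$ days in expectation. The dyadic class starting at $2^v$ has $\pi_A\le2\cdot2^{-v\alpha}$ and costs $O(n2^v)$ bits per use. The class $A_*$ costs $O(ns)$ bits per use. Up to logarithmic factors, the total is
$$\frac n{R^2}\big(1+s^{1-2\alpha}(1+B)^2\big).$$
The claim follows from $s^{1-2\alpha}/R^2=s/\varepsilon^2$. ∎

For the lower bound, write $\mathrm{hel}^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$ for the squared Hellinger distance, and $\mathrm{Ent}$ for Shannon entropy. We use three known facts.

- **(H1)** If four laws have the form $U_{b,z}(v)=f_b(v)\,\tilde f_z(v)$, then $\mathrm{hel}(U_{b,z},U_{b',z'})=\mathrm{hel}(U_{b,z'},U_{b',z})$ [BJKS04].
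- **(H2)** If $Y$ takes each of the values $y,y'$ with probability $\Omega(1)$, then $I(Y;U)=\Omega(\mathrm{hel}^2(U|_{Y=y},U|_{Y=y'}))$. This follows from $\mathrm{KL}\ge2\,\mathrm{hel}^2$ and the triangle inequality.
- **(H3)** Let $P_x$ be the law of the transcript, including public coins, of a randomized protocol in which player $j$ holds the bit $x_j$. Then $\mathrm{hel}^2(P_x,P_0)=O\big(\sum_{j:x_j=1}\mathrm{hel}^2(P_{e_j},P_0)\big)$, where $e_j$ is the $j$-th unit vector and the constant is absolute ([Jay09, Theorem 7]; see [BGM+16, Lemma 2]).

We first bound what a single day can reveal about the planted expert.

**Lemma 5.2.** *Take the pair of Lemma 4.4 and a deterministic coordinator protocol in which server $j\in[k]$ holds the column $X^j$ of a matrix $X\in\{0,1\}^{n\times k}$. Let $\Pi$ be the transcript and $\Pi^j$ its part on link $j$. Let $\mathcal Q_0$ be the law of $\Pi$ when the rows $X_i$ are independent with law $\mu_0'$, and let $\mathcal Q_i$ be its law when row $i$ has law $\mu_1'$ instead. Then, with entropies taken under $\mathcal Q_0$,*
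$$\sum_{i\in[n]}\mathrm{KL}(\mathcal Q_0\|\mathcal Q_i)=O\Big(\frac{\kappa\ln K}k\Big)\sum_{j\in[k]}\mathrm{Ent}(\Pi^j).$$

*Proof.* Consider any family of laws $(P_x)_{x\in\{0,1\}^k}$, and let $\bar P_b=\sum_x\mu_b'(x)P_x$. Since $D$ sums to zero, $\bar P_1-\bar P_0=\sum_xD(x)(P_x-P_0)$. By Cauchy–Schwarz, pointwise,
$$(\bar P_1-\bar P_0)^2\le\sum_x\frac{D(x)^2}{\mu_0'(x)}\big(\sqrt{P_x}-\sqrt{P_0}\big)^2\cdot\sum_x\mu_0'(x)\big(\sqrt{P_x}+\sqrt{P_0}\big)^2 .$$
The last sum is at most $12\bar P_0$, because $\mu_0'(0)\ge1/5$. Also $\bar P_1\ge\bar P_0/2$. Using $\mathrm{KL}\le\chi^2$, we obtain
$$\mathrm{KL}(\bar P_0\|\bar P_1)\le48\sum_x\frac{D(x)^2}{\mu_0'(x)}\,\mathrm{hel}^2(P_x,P_0).\tag{9}$$

*Reducing to single bits.* Let $\Theta_i$ be the symbol $\mathsf u$ if row $i$ comes from the uniform component of the mixture, and let $\Theta_i=X_i$ otherwise. Given $\Theta_i$, the entries of row $i$ are independent.

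Let $P_{i,x}$ be the law of $(\Pi,\Theta_{<i},X_{>i})$ when row $i$ is set to $x$ and the other rows have law $\mu_0'$. This is the transcript of a protocol on input $x$, in which $(\Theta_{<i},X_{>i})$ are public coins and server $j$ privately samples $X^j_{<i}$. Data processing, (9), (H3) and exchangeability, together with the second sum in Lemma 4.4, give
$$\mathrm{KL}(\mathcal Q_0\|\mathcal Q_i)=O\Big(\frac{\kappa\ln K}k\Big)\sum_j\mathrm{hel}^2(P_{i,e_j},P_{i,0}).\tag{10}$$

*Charging a link.* Fix $i$ and $j$, and let $U=(\Pi^j,\Theta_{<i},X^j_{>i})$. The law $P_{i,x}$ is the product of a factor depending only on $(x_j,U)$ and a factor that does not depend on $x_j$. The first factor is the probability, over $X^j_{<i}$, that the replies of server $j$ agree with $\Pi^j$.

Let $U_{b,0}$ be the law of $U$ when $x_j=b$ and the other bits of row $i$ are zero. Let $U_{b,\mathsf u}$ be its law when those other bits are uniform. The factorization shows that $\mathrm{hel}(P_{i,e_j},P_{i,0})=\mathrm{hel}(U_{1,0},U_{0,0})$, and that (H1) applies to these four laws. Hence $\mathrm{hel}(U_{1,0},U_{0,\mathsf u})=\mathrm{hel}(U_{0,0},U_{1,\mathsf u})$, and two triangle inequalities give
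$$\mathrm{hel}(U_{1,0},U_{0,0})\le\mathrm{hel}(U_{0,\mathsf u},U_{1,\mathsf u})+2\,\mathrm{hel}(U_{0,0},U_{0,\mathsf u}).$$
Apply (H2) to the first term conditioned on $\Theta_i=\mathsf u$, and to the second conditioned on $X_i^j=0$. Both events have constant probability. Since the rows are independent, we get
$$\mathrm{hel}^2(P_{i,e_j},P_{i,0})=O\Big(I(X_i^j;\Pi^j\mid\Theta_{\le i},X^j_{>i})+I(\Theta_i;\Pi^j\mid\Theta_{<i},X^j_{\ge i})\Big).$$

Add $\Theta_{>i}$ to the first conditioning and $X^j_{<i}$ to the second. The added variables are conditionally independent of $X_i^j$ and of $\Theta_i$, respectively, so neither term decreases. By the chain rule, the two sums over $i$ are then $I(X^j;\Pi^j\mid\Theta)$ and $I(\Theta;\Pi^j\mid X^j)$. Each is at most $\mathrm{Ent}(\Pi^j)$, so summing (10) over $i$ proves the lemma. ∎

We now add up over the days.

**Lemma 5.3.** *Every stateless $k$-protocol with expected regret at most $\varepsilon$ has communication at least $(nR^{-2}+ns\,\varepsilon^{-2\sigma})/\operatorname{polylog}(nsT)$.*

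*Proof.* Let $M$ be the communication, and consider any pair with gap at least $4\varepsilon$. By (P2), $\mathbb P_i[i_\tau=i]\ge3/4$ for each $i$. The average of $\mathbb P_0[i_\tau=i]$ is at most $1/2$. Pinsker's inequality, applied to the joint law of all coins and messages, gives
$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge n/8.\tag{11}$$
The same comparison shows that $M\ge1/4$, because a run with no contacts depends only on the coins.

Condition on all coins and on the transcript before day $t$. Since the protocol is stateless, (P1) shows that day $t$ is a deterministic protocol of the kind in Lemma 5.2. Here server $j$ is the $j$-th server contacted, and we include its identity in $\Pi^j$.

A nonempty $\Pi^j$ containing $b$ communicated bits has a prefix-free description of length $O(b\log s)$. Encode the event that $\Pi^j$ is nonempty as if it had probability $1/(2sT)$. This bounds $\mathrm{Ent}(\Pi^j)$ by $O(\log(sT))\,\mathbb E[b]+O(1/(sT))$. Summed over all links and days, the conditional entropies under $\mathbb P_0$ are therefore $O(M\log(sT))$. The chain rule for divergence, Lemma 5.2 and (11) now give
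$$M=\Omega\Big(\frac{nk}{\kappa\ln K\,\log(sT)}\Big)\tag{12}$$
whenever the pair of Lemma 4.4 has gap at least $4\varepsilon$.

If $\sigma=1$, take $J=\lceil\sqrt N\rceil$, and let $\zeta$ be a large constant multiple of $\varepsilon$. The gap is at least $4\varepsilon$, and $\kappa=O(\varepsilon^2)$.

If $\sigma>1$, take $\zeta=1$ and $u=\ln(1/\varepsilon)$. Let $J$ be the largest integer with $H_J\ge\varepsilon^2u^5$. For small $\varepsilon_0$, Lemma 1.8(a) gives $J\ge\sqrt N$ and $\beta\le2u$. The gap is then $\Omega(\varepsilon\sqrt u)$, which is at least $4\varepsilon$. Since $J=O(s^{3/4})$, we have $H_J\le2H_{J+1}\le2\varepsilon^2u^5$. Lemma 1.8(b) and $N/K-1=\sigma$ give
$$\kappa=O(H_J^\sigma)=O(\varepsilon^{2\sigma}u^{5\sigma}).$$
As $\ln(1/\varepsilon)=O(\log T)$, in both cases (12) yields $M\ge ns\,\varepsilon^{-2\sigma}/\operatorname{polylog}(nsT)$.

The remaining term is a bound of the type in [Sha14, JPT+25], and we include its short proof. Give all servers the same bit, equal to one with probability $1/2$ under $\mu_0$ and $1/2-4R$ under $\mu_1$. The gap is $4\varepsilon$, and (9) remains valid. Applying (9) and (H2) to the transcript of one day gives $\mathrm{KL}(\mathcal Q_0\|\mathcal Q_i)=O(R^2)\,I(X_i;\Pi)$. By independence of the rows,
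$$\sum_iI(X_i;\Pi)\le\mathrm{Ent}(\Pi)\le\sum_j\mathrm{Ent}(\Pi^j).$$
Summing over days and using (11), we get $M=\Omega(nR^{-2}/\log(sT))$. ∎

Lemmas 5.1 and 5.3 together prove Theorem 1.4.

## Conclusion

We determined how many servers must take part in a day in order to learn with $\ell_p$ losses. One server suffices for $p=1$. For $p>1$ and losses bounded away from zero, the answer is $\Theta(\min\{s,\log\frac1R\})$. For general losses and the small regret targets of Theorem 1.4, half of the servers recover the guarantees of [WZ26], while any smaller constant fraction worsens the exponents of both regret and communication.

Two gaps remain. The second part of Theorem 1.2 is tight only up to a power of $d=O(\log T)$. In addition, although our regret lower bounds allow arbitrary server memory, the communication lower bound assumes statelessness. We leave open whether servers can save communication by storing the losses from the days on which they took part.
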